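# Nearly Tight Error Bounds for a Gaussian Trusted Computation Game with a Distant Target

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trusted computation game of Bopardikar, Speranzon and Langbort, a sensor takes a convex combination of a private estimate and the output of a compromised computer. We ask how accurate the sensor can be in equilibrium when every fusion rule is allowed. The true output lies in $\mathbb R^k$ and has a flat prior, and the private estimate has Gaussian error of variance $\sigma^2$ per coordinate. The attacker knows the true output, sends one message, and wants each coordinate moved by $\pm\beta$, with private uniformly random signs. For $\beta\ge\sigma$, no fixed convex combination improves on the local mean square error $k\sigma^2$. For large $k$ and $\beta\ge k\sigma$, we show that the least error of a Nash equilibrium with unrestricted strategies is $\sigma^2k^{3/4}$, up to logarithmic factors. The lower bound already holds for $\beta\ge k^{1/3}\sigma$. The upper bound comes from an exact equilibrium in which the attacker returns a biased output reduced modulo a lattice.

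## 1 Introduction

Small networked devices often hand their computations to a larger machine. If that machine may be compromised, a device can keep a sample of the data and compute a rough answer of its own. It must then combine a trusted but noisy value with an untrusted one.

Bopardikar, Speranzon and Langbort [1] model this as a game between a sensor and an attacker. The attacker cannot see the sensor's estimate, and the sensor does not know the attacker's target. They restrict fusion to convex combinations, study the Nash equilibria, and give conditions for iterated best response to converge. This paper determines, in a Gaussian instance of the game, how far the equilibrium error can fall once the restriction is removed.

Without the restriction, the game is one of *cheap talk* [2]. When a multidimensional bias is publicly known, the sender can reveal the directions orthogonal to it [3, 4]. Here the bias is private, so that construction is unavailable. Work on privately informed receivers, such as [5, 6], mostly treats scalar or binary states and often finds that the receiver's information hinders communication.

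Other related models let one player commit. The sender commits in strategic estimation [7] and in strategic coding with decoder side information [8]. The receiver commits to an acceptance threshold in the game of coding [9], where the adversary trades distortion against rejection. A similar tradeoff arises below without commitment. Our messages use the binning idea of Wyner and Ziv [10] in its lattice form [11]. We know of no earlier result that determines the order of the equilibrium error in the present setting.

### 1.1 Main Contributions

The results concern the one-message, flat-prior model of Section 2, with $k$ large.

First, if $\beta\ge k^{1/3}\sigma$, every Nash equilibrium has error at least $c\sigma^2k^{3/4}/(\log k)^{1/4}$. The strategies may be arbitrary measurable rules, and the attacker may randomize.

Second, if $\beta\ge k\sigma$, there is an exact Nash equilibrium with error at most $\sigma^2k^{3/4}(\log k)^C$. This improves on fixed convex fusion by a factor of nearly $k^{1/4}$, however distant the target is. The condition on $\beta$ holds whenever the sensor's sampling error is small enough compared with the attack.

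Third, the lower bound persists under a wide Gaussian prior, and the construction gives an approximate equilibrium there.

The exponent has a simple heuristic explanation. Take $\sigma=1$, and let the attacker return the true output plus an offset $z$, modulo a lattice. Choose the lattice so that decoding succeeds when the offset plus the sensor's noise has squared length below $k+R^2$. This squared length fluctuates by about $\sqrt k$, so the attacker raises $|z|$ towards $R$ until decoding fails with probability about $\sqrt k/R^2$. A failure costs the sensor $k$. The error is therefore about $R^2+k^{3/2}/R^2$, which is least at $R^2=k^{3/4}$.

### 1.2 Paper Organization

Section 2 defines the game. Section 3 proves the lower bound, and Section 4 constructs the equilibrium. Section 5 treats Gaussian priors, and Section 6 concludes.

## 2 Problem Formulation

Throughout, $|\cdot|$ is the Euclidean norm and $\xi$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between uses.

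The true output is $y\in\mathbb R^k$ and the sensor's private estimate is $\hat y$. As in [1], each player has a distribution for the quantity it does not see. The sensor uses $y\mid\hat y\sim N(\hat y,\sigma^2I)$. The attacker holds the data, so it knows $y$, and it uses $\hat y\mid y\sim N(y,\sigma^2I)$. These are the conditional laws under a flat prior on $y$. The attacker's target is
$$y_A=y+\beta\varepsilon,$$
where $\varepsilon$ is uniform on $\{-1,1\}^k$, independent of $(y,\hat y)$, and known only to the attacker.

The attacker returns $\bar y\in\mathbb R^k$, drawn from a kernel $Q(\cdot\mid y,\varepsilon)$. The sensor outputs a measurable function $\phi(\hat y,\bar y)$. The costs are
$$J_D=\mathbb E\big[|\phi(\hat y,\bar y)-y|^2\,\big|\,\hat y\big],\qquad J_A=\mathbb E\big[|\phi(\hat y,\bar y)-y_A|^2\,\big|\,y,\varepsilon,\bar y\big].$$

**Definition 1 (Nash Equilibrium).** The pair $(\phi,Q)$ is a *Nash equilibrium* if:

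1. for almost every $\hat y$, the function $\phi(\hat y,\cdot)$ minimizes $J_D$;
2. for almost every $y$ and every $\varepsilon$, the law $Q(\cdot\mid y,\varepsilon)$ is concentrated on minimizers of $J_A$.

Its *error* is $\mathcal E=\operatorname{ess\,sup}_{\hat y}J_D$.

Besides allowing all fusion rules, this formulation lets the sensor treat $\bar y$ as evidence about $y$. In [1], the sensor's distribution for $y$ does not depend on $\bar y$, so $J_D$ can never fall below the local error $k\sigma^2$.

**Remark 2.1 (Convex Fusion).** Against $\phi=\alpha\hat y+(1-\alpha)\bar y$ with a constant $\alpha<1$, the best response is $\bar y=y+\beta\varepsilon/(1-\alpha)$. Then $J_D=k(\alpha^2\sigma^2+\beta^2)$. Hence, for $\beta\ge\sigma$, no weight does better than ignoring the computer.

**Remark 2.2 (Public Signs).** If $\varepsilon$ were public, the attacker could reveal the projection of $y$ onto $\varepsilon^\perp$, as in [3, 4]. This is an equilibrium with error $\sigma^2$, so the lower bound below depends on the target being private.

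In all proofs we rescale to $\sigma=1$ and write $\ell=\log k$.

## 3 A Lower Bound for All Equilibria

**Theorem 3.1 (Lower Bound).** *There are absolute constants $c_1>0$ and $k_0$ such that, for $k\ge k_0$ and $\beta\ge k^{1/3}\sigma$, every Nash equilibrium satisfies*
$$\mathcal E\ge c_1\sigma^2k^{3/4}(\log k)^{-1/4}.$$

We show that, if the error were smaller, the attacker would gain by imitating a neighboring type. That type has one sign reversed and the corresponding coordinate of $y$ slightly shifted.

**Proof:** Suppose that $\mathcal E\le E_0:=c_1k^{3/4}\ell^{-1/4}$, and put $h=4\sqrt{E_0/k}$. Write $x=\hat y$ and $m=\bar y$.

*Step 1: the sensor's rule.* Let $P_m$ be the conditional law of $y$ given $m$ when $y\sim N(0,I)$. For almost every $m$ we have $\int e^{|y|^2/4}P_m(dy)<\infty$, and the sensor's posterior given $(x,m)$ is proportional to $e^{x\cdot y}P_m(dy)$. Its mean $\phi_m(x)$ is smooth, and the Jacobian of $\phi_m$ is the posterior covariance $\Sigma_m(x)\succeq0$. Both grow at most polynomially in $x$. By the sensor's optimality and Fubini's theorem, $\phi(\cdot,m)=\phi_m$ almost everywhere, for almost every message sent.

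Draw $y\sim N(0,T^2I)$, a uniform $\varepsilon$, and $m\sim Q(\cdot\mid y,\varepsilon)$. With $\xi$ independent of these, set
$$x=y+\xi,\qquad v=\phi_m(x)-y,\qquad \Sigma=\Sigma_m(x).$$
Compare this with the law in which $x\sim N(0,T^2I)$ is drawn first and $y=x-\xi$. Under the second law $v=\xi-\mathbb E[\xi\mid x,m]$. Hence $\mathbb E|v|^2=\mathbb E\operatorname{tr}\Sigma\le E_0$, and both variables have $p$-th moments $O_p(k^p)$. The density of the first law with respect to the second tends to $1$ in $L^2$ as $T\to\infty$. So for large $T$, under the first law,
$$\mathbb E|v|^2,\ \mathbb E\operatorname{tr}\Sigma\le2E_0,\qquad \mathbb E|v|^{2p},\ \mathbb E(\operatorname{tr}\Sigma)^p=O_p(k^p).\tag{1}$$

*Step 2: the deviation.* The attacker maximizes
$$u_m(y,\varepsilon)=\mathbb E_\xi\big[\varepsilon\cdot v-|v|^2/(2\beta)\big].$$
Its equilibrium value $V(y,\varepsilon)$ has $L^2$ norm $O(k)$ by (1). Let $y^i=y+h\varepsilon_ie_i$, and let $\varepsilon^i$ be $\varepsilon$ with the $i$-th sign reversed. Almost surely $u_m(y^i,\varepsilon^i)\le V(y^i,\varepsilon^i)$. The density of $(y^i,\varepsilon^i)$ with respect to the law of $(y,\varepsilon)$ is within $O(h/T)$ of $1$ in $L^2$. Therefore
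$$\sum_i\mathbb E\big[u_m(y^i,\varepsilon^i)-u_m(y,\varepsilon)\big]\le Ck^2h/T.\tag{2}$$

For $0\le s\le h$, put $W_i(s)=\exp(s\varepsilon_i\xi_i-s^2/2)$ and $\nu_i=\varepsilon_i(W_i(s)-1)$. Inside an expectation, shifting $\xi$ by $s\varepsilon_ie_i$ is the same as multiplying by $W_i(s)$. Integrating the Jacobian along the shift shows that the terms $\varepsilon\cdot v$ contribute
$$\Delta_1=hk-2\mathbb E[\varepsilon\cdot v]+\int_0^h\mathbb E\Big[\varepsilon^T\Sigma(\varepsilon+\nu)-2\sum_iW_i(s)\Sigma_{ii}\Big]ds\tag{3}$$
to the left side of (2). Since $\Sigma\succeq0$,
$$\varepsilon^T\Sigma(\varepsilon+\nu)\ge-\tfrac14\nu^T\Sigma\nu.$$

*Step 3: bounding $\nu^T\Sigma\nu$.* Let $\kappa_i=\int_0^sW_i(s')\,ds'$ and $\omega_j=\xi_j\nu_j-sW_j(s)$. The shift identity and Gaussian integration by parts give
$$\mathbb E_\xi[\nu_iH]=\mathbb E_\xi[\kappa_i\partial_iH],\qquad \mathbb E_\xi[\nu_j\partial_jH]=\mathbb E_\xi[\omega_jH].$$
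For $i\ne j$, applying the second identity and then the first gives
$$\mathbb E_\xi[\nu_i\nu_j\Sigma_{ij}]=\mathbb E_\xi[\nu_i\omega_j(\phi_m)_i]=\mathbb E_\xi[\kappa_i\omega_j\Sigma_{ii}].$$
Hence
$$\mathbb E[\nu^T\Sigma\nu]=\sum_i\mathbb E\Big[\Sigma_{ii}\Big(\nu_i^2+\kappa_i\sum_{j\ne i}\omega_j\Big)\Big].\tag{4}$$

The $\omega_j$ are independent and centered, with variance $O(h^2)$, and they are $O(h\ell^2)$ when $|\xi_j|\le\ell$. The same holds for the $W_j-1$. By truncation and Bernstein's inequality, for each $s$ the following hold outside an event of probability $k^{-40}$:
$$\max_j|\xi_j|\le\ell,\qquad \Big|\sum_j\omega_j\Big|+\Big|\sum_j(W_j-1)\Big|\le Ch\sqrt{k\ell}.$$
Then $W_i\le2$ and $\kappa_i\le2h$, so the factor multiplying $\Sigma_{ii}$ in (4) is at most $Ch^2\sqrt{k\ell}$. By (1) and Hölder's inequality, the exceptional event contributes $O(1/k)$. Thus
$$\Delta_1\ge hk-2\sqrt{2kE_0}-8hE_0-Ch^3E_0\sqrt{k\ell}-O(1/k)\ge hk\big(1-2^{-1/2}-16Cc_1^2-o(1)\big).$$

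*Step 4: the quadratic terms.* These contribute $-\Delta_2/(2\beta)$ to the left side of (2), where
$$\Delta_2=\sum_i\mathbb E\big[W_i(h)|v-h\varepsilon_ie_i|^2-|v|^2\big]\le ChE_0\sqrt{k\ell}+Ch\sqrt{kE_0}+h^2k.$$
Since $\beta\ge k^{1/3}$, this bound is $o(\beta hk)$. For small $c_1$ and large $k$, the left side of (2) is therefore at least $hk/5$. Taking $T\ge k^2$ gives a contradiction. $\Box$

## 4 Equilibrium Strategies

**Theorem 4.1 (Lattice Equilibrium).** *There are absolute constants $C$ and $k_0$ such that, for $k\ge k_0$ and $\beta\ge k\sigma$, some Nash equilibrium satisfies*
$$\mathcal E\le\sigma^2k^{3/4}(\log k)^C.$$
*In this equilibrium the attacker returns $y+z$ modulo a lattice, where the law of $z$ depends only on $\varepsilon$.*

An uninformative equilibrium always exists, so a fixed-point theorem alone is not enough. We construct a set $Z$ of offsets that is closed under best responses. The lattice is invariant under sign changes of short blocks of coordinates, and this symmetry limits what the sensor can learn about the offset.

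Split the coordinates into $n$ blocks of size $d=\lceil c_0\ell\rceil$, and write $z_j\in\mathbb R^d$ for the $j$-th block of $z$. On any leftover coordinates the attacker sends zero and the sensor keeps its own estimate. This adds less than $d$ to the error, so we assume $k=nd$.

We use the following conventions.

- A quantity is *negligible* if it is at most $k^Ce^{-cd}$ in absolute value, with $c,C$ independent of $c_0$. We fix $c_0$ so large that the finitely many negligible bounds below are at most $k^{-10}$.
- An event holds *with high probability* (w.h.p.) if its complement has negligible probability.
- We put $L=\ell^A$. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le\ell^Cb$ and $|a|\le\ell^Cb$ for large $k$, with $C$ independent of $A$. The constant $A$ is chosen last, large enough to dominate all such exponents.

The parameters are
$$R^2=\frac{k^{3/4}}{L^2},\qquad \eta^2=\frac{LR^2}{k},\qquad K=k\eta^4=\frac{\sqrt k}{L^2},\qquad U=\frac{\sqrt k}{L},\qquad p_*=\frac{\sqrt k}{R^2}.$$

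### 4.1 Preliminary Geometric Results

Siegel's theorem [12] states that a Haar-random lattice of covolume $V$ in $\mathbb R^d$ satisfies $\mathbb E\sum_{\lambda\ne0}h(\lambda)=V^{-1}\int h$ for integrable $h\ge0$. The dual lattice is also Haar-random. So there is a lattice $\Gamma$ of covolume $(10\pi)^{d/2}$ for which
$$\sum_{\lambda\in\Gamma\setminus0}e^{-|\lambda|^2/9}\quad\text{and}\quad\sum_{\lambda\in2\Gamma^*\setminus0}e^{-3\pi^2|\lambda|^2}\quad\text{are negligible},\tag{5}$$
because the two means are $(9/10)^{d/2}$ and $(5/6)^{d/2}$. By Poisson summation, a Gaussian sum over a lattice coset is at most the sum over the lattice itself. We use this fact freely.

Let $\mathbb T=\mathbb R^d/\Gamma$ carry the uniform probability measure, and identify its points with their shortest representatives. Let $g$ be the density of $\xi$ modulo $\Gamma$. Let $\mathbb A=\frac12\Gamma/\Gamma\cong\mathbb F_2^d$. For a function $h$ on $\mathbb T$ or $\mathbb T^n$, write $\langle h\rangle$ for its average over translations by $\mathbb A$ or $\mathbb A^n$. Define the relative entropy
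$$D_1(z)=\mathbb E\log g(\xi)-\mathbb E\log g(\xi+z).$$

**Lemma 4.2 (One Block).**

1. *$\|\langle g\rangle-1\|_2$ is negligible.*
2. *The diameter of $\mathbb T$, the function $\log g$, and its first two derivatives are $\tilde O(1)$.*
3. *If $|z|\le1$, then $\log g(\xi+z)=\frac d2\log5-\frac12|\xi+z|^2+Y$, where the norm is taken in $\mathbb R^d$ and $\mathbb EY^4$ is negligible. Hence $D_1(z)=|z|^2/2$ and $\nabla D_1(z)=z$, up to negligible errors.*
4. *For all $z\in\mathbb T$, $D_1(z)\ge|z|^2/36$, up to a negligible error.*

**Proof:** (1) By Parseval's identity, the squared norm is $\sum_{\lambda\in2\Gamma^*\setminus0}e^{-4\pi^2|\lambda|^2}$.

(2) By part 1, the ball of radius $2\sqrt d$ covers more than half of $\mathbb R^d/\frac12\Gamma$. Its difference set therefore covers all of it, so $|u|\le8\sqrt d$ on $\mathbb T$. With (5), this bounds $|\log g|$ and gives $\mathbb E[e^{|\xi|^2/4}\mid\xi\equiv u]\le2e^{32d}$. The derivatives are $\nabla\log g=-\mathbb E[\xi\mid\xi\equiv u]$ and $\nabla^2\log g=\operatorname{Cov}(\xi\mid\xi\equiv u)-I$.

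(3) Here $Y=\log\big(1+\sum_{\lambda\ne0}e^{-\lambda\cdot(\xi+z)-|\lambda|^2/2}\big)$. Since $\log^4(1+x)\le C\sqrt x$, we get $\mathbb EY^4\le C\sum_{\lambda\ne0}e^{-|\lambda|^2/8+|\lambda|/2}$, which is negligible. For the gradient, use $\nabla_z\mathbb EY=\mathbb E[\xi Y]$.

(4) By Jensen's inequality,
$$e^{-D_1(z)/2}\le\int\sqrt{g(u)g(u+z)}\,du\le\sum_{\lambda\in\Gamma} e^{-|z+\lambda|^2/8}\le e^{-|z|^2/72}\sum_{\lambda\in\Gamma} e^{-|\lambda|^2/9}.\qquad\Box$$

On $\mathbb T^n$ define
$$G(w)=\prod_jg(w_j),\qquad S=\log G,\qquad D(z)=\sum_jD_1(z_j),\qquad S_0=\mathbb ES(\xi).$$
Then $S_0=\frac k2\log(5/e)+o(1)$, and $\|\langle G\rangle-1\|_2$ is negligible. Put $\tau=S_0-R^2/2$ and $N=e^\tau$. After changing $R^2$ by $O(1)$, which affects no estimate, $N=2^{k-r}$ for an integer $r$.

Let $\chi_u$ be the indicator of $\{S\le\tau+u\}$. With $\bar\Phi$ the standard normal upper tail, set
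$$p(z)=\bar\Phi\Big(\frac{R^2-2D(z)}{\sqrt{2k}}\Big).$$
This will approximate the probability of a decoding failure at offset $z$.

**Lemma 4.3 (Normal Approximation).**

1. *If $|z|\le2R$ and $|u|\le2U$, then*
$$\mathbb E\chi_u(\xi+z)=p(z)\big(1+\tilde O(k^{-1/4}+|u|/\sqrt k)\big)+\tilde O(k^{-1/2}).$$
*If also $k^{-1/3}\le p(z)\le\frac12$ and $u\ge U/2$, then*
$$p(z)/L\lesssim\Pr(|S(\xi+z)-\tau|\le u)\lesssim p(z)/L.$$
2. *Let $f$ be a mixture of translates $G(\cdot-z)$ with $|z|\le2R$ and $\max_j|z_j|\le1$. Outside an $\mathbb A^n$-invariant set of negligible measure,*
$$\langle\chi_uf\rangle=\int\chi_uf+\tilde O(k^{-1/2})\ \text{ for all }u,\qquad \langle\chi_{-10R^2}f\rangle\ge e^{-3K}.$$

**Proof:** (1) The variable $S(\xi+z)$ is a sum of independent terms of size $\tilde O(1)$. Its mean is $\tau+R^2/2-D(z)$. Its variance is $k/2+\tilde O(R^2)$, because at most $4R^2$ blocks have $|z_j|>1$. Apply the Berry–Esseen theorem. The claims follow because $\log\bar\Phi$ is $O(\ell)$-Lipschitz on $[-2\ell,2\ell]$, the tails beyond $\pm\ell$ are negligible, and $|\bar\Phi'|\ge c\bar\Phi$ on $[0,\infty)$.

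(2) First take a single translate. Then $\langle\chi_uf\rangle(w)$ equals $\langle G\rangle(w-z)$ times the probability that $S(\xi+z)\le\tau+u$, conditional on $\xi+z\in w+\mathbb A^n$. The blocks remain independent under this conditioning.

In each block, Lemma 4.2(3) replaces $\log g$ by a quadratic polynomial $P$. For $i=0,1,2$, the Fourier transform of $P^i$ times the Gaussian density is bounded by $C(d+|\lambda|^2)^2e^{-2\pi^2|\lambda|^2}$. By (5), its periodization over $\frac12\Gamma$ is within negligible $L^2$ distance of its mean. Markov's inequality now gives a set of negligible measure outside which $\langle G\rangle(w-z)-1$ is negligible, and conditioning changes the mean and variance of every block negligibly. Berry–Esseen gives the first claim.

For the second, split the blocks into $\lceil K\rceil$ nearly equal groups. Each group's sum falls one standard deviation below its mean with conditional probability at least $0.1$. If all do, the total deviation is at least $c\sqrt{kK}>11R^2$.

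For a mixture, apply Fubini's theorem and Markov's inequality. For all $w$ outside a negligible set, the components for which $w$ is exceptional have negligible weight and contribute negligibly to $\langle f\rangle(w)$. $\Box$

We next choose a binary linear code in $\mathbb A^n\cong\mathbb F_2^k$.

**Lemma 4.4 (Code).** *There is a subgroup $\mathcal C\subset\mathbb A^n$ of order $N$ with the following properties.*

1. *Let $f,f'$ be mixtures of translates $G(\cdot-z)$ with $|z|\le k^{0.45}$. Let $h=\chi_uf$ and $h'=\chi_{u'}f'$, where $u,u'\in\{-10R^2,-U,U/10,U,R^2,\infty\}$. Then*
$$\Big|\sum_{a\in\mathcal C\setminus0}\int h(w)h'(w+a)\,dw-N\int\langle h\rangle\langle h'\rangle\Big|\le Ne^{-k/30}.\tag{6}$$
2. *If $\operatorname{dist}(x,\mathcal C)\ge k^{0.44}$, then*
$$\sum_{a\in\mathcal C}\Pr\big(S(\xi+x+a)\ge\tau+R^2/4\big)\le e^{-k^{0.6}}.$$

**Proof:** Let $\mathcal C$ be the kernel of a uniformly random binary $r\times k$ matrix. It has order $N$ with probability $1-o(1)$. Linearly independent vectors belong to it independently, each with probability $2^{-r}$. We show that each property holds with probability $1-o(1)$.

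(1) By bilinearity it suffices to treat single translates, by $z$ and $z'$. Let $T_a(z,z')$ be the integral indexed by $a$. Then $2^{-r}\sum_{a\in\mathbb A^n}T_a=N\int\langle h\rangle\langle h'\rangle$. The term $2^{-r}T_0$ is at most $2^{1-r}(5/2)^{k/2}=2N(5/8)^{k/2}$.

Each $T_a$ extends to an entire function on $\mathbb C^{2k}$, with
$$|T_a(z,z')|\le e^{|\operatorname{Im}(z,z')|^2/2}(G*G)(\operatorname{Re}(z-z')+a).$$
In one block, for every $x$,
$$\sum_{a\in\mathbb A}(g*g)(x+a)^2=(5/2)^d\sum_{\lambda\in\Gamma}e^{-|\lambda|^2/8}\sum_{\lambda'\in\frac12\Gamma}e^{-|x+\lambda'+\lambda/2|^2/2}\le(5/2)^d(1+k^{-10}).$$
Let $\Psi$ be $\sum_{a\in\mathcal C\setminus0}T_a$ minus its mean over the code. Pairwise independence gives
$$\mathbb E_{\mathcal C}|\Psi(\zeta)|^2\le2^{1-r}(5/2)^ke^{|\operatorname{Im}\zeta|^2}=N^2(5e/16)^{k/2}e^{o(k)+|\operatorname{Im}\zeta|^2}.$$

Now let $\zeta$ have independent circular complex Gaussian entries of variance $1/\ell$. Cauchy–Schwarz on the Taylor series gives Bargmann's inequality $|\Psi(x)|^2\le e^{\ell|x|^2}\mathbb E_\zeta|\Psi(\zeta)|^2$ [13]. Hence the supremum of $|\Psi|^2$ over $|z|,|z'|\le k^{0.45}$ has expectation at most $N^2(5e/16)^{k/2}e^{o(k)}$. Since $\frac12\log\frac{16}{5e}>\frac1{15}$, Markov's inequality gives (6).

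(2) We use the linear independence argument of Zyablov and Pinsker [14]. Fix $x$. Put
$$P_a=\Pr\big(S(\xi+x+a)\ge\tau+R^2/4-1\big)$$
if $|x+a|\ge k^{0.44}/2$, and $P_a=0$ otherwise. Lemma 4.2(4) and Hoeffding's inequality give $P_a\le e^{-k^{0.7}}$. Markov's inequality applied to $G(\xi+x+a)$, together with $\|\langle G\rangle\|_2^2\le2$, gives $2^{-r}\sum_{a\in\mathbb A^n}P_a\le6e^{-R^2/4}$.

Let $j=\lceil\sqrt k\rceil$, and suppose that $\sum_{a\in\mathcal C}P_a>e^{-k^{0.6}}$. A subspace of dimension below $j$ carries weight at most $2^je^{-k^{0.7}}\le\frac12e^{-k^{0.6}}$. So the sum of $P_{a_1}\cdots P_{a_j}$ over linearly independent tuples in $\mathcal C$ is at least $(\frac12e^{-k^{0.6}})^j$. The expectation of that sum is at most $(6e^{-R^2/4})^j$, so the supposed event has probability at most $e^{-k^{1.2}}$.

Take a union bound over a $1/k$-net of $\mathbb T^n$ with $e^{\tilde O(k)}$ points. The claim extends to all $x$ because $S$ is $\tilde O(\sqrt k)$-Lipschitz. $\Box$

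Fix this code, and let $\Lambda\subset\mathbb R^k$ be the lattice that projects onto it. Write $\mathcal Ph=N^{-1}\sum_{a\in\mathcal C}h(\cdot+a)$. Averaging over $\mathcal C$ and over $\mathbb A^n$ are nested orthogonal projections. So for $h=\chi_uf$ as in (6), with $u$ finite,
$$\|\mathcal Ph-\langle h\rangle\|_2^2\le\frac{\|h\|_2^2}N+e^{-k/30}\le e^u\int\frac{f^2}G+e^{-k/30}.\tag{7}$$
If $B$ is a $\mathcal C$-invariant set of measure $|B|$, it follows that
$$\int_Bh=\int_B\mathcal Ph\le|B|^{1/2}\Big(3+e^u\int\frac{f^2}G\Big)^{1/2}.\tag{8}$$

### 4.2 The Sensor's Best Response

Call a function or measure on $\mathbb T^n$ *even* if it is invariant under all maps $w\mapsto(\pm w_1,\dots,\pm w_n)$. These maps fix $\mathbb A^n$ pointwise. Define the compact set
$$Z=\big\{z:\ \max_j|z_j|\le\eta,\ \ k^{-1/3}\le p(z)\le Lp_*\big\}.$$
It contains a multiple of every sign vector, and its points satisfy $|z|\le R$.

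Suppose the attacker returns the representative of $y+z$ in a fixed fundamental domain of $\Lambda$. Suppose also that $z$, averaged over $\varepsilon$, has an even law $\rho$ on $Z$. Define the even functions
$$f=\rho*G,\qquad q=N\mathcal Pf,\qquad \psi=\log(f/G),\qquad F(z)=\mathbb E\log q(\xi+z).$$
All estimates below are uniform in $\rho$.

Write $y-\hat y=\xi$. The sensor observes $\xi+z$ modulo $\Lambda$, which has density proportional to $q$. Its best response is the posterior mean, given by Tweedie's formula:
$$\phi(\hat y,\bar y)=\hat y-\nabla\log q(\bar y-\hat y).\tag{9}$$

Since $q/N$ is a mixture of translates of $G$, we have $\nabla^2\log q\succeq-I$ and $|\log q|\lesssim k$. The gradient and Hessian of $\log q$ within any one block are $\tilde O(1)$. In particular, events of negligible probability contribute negligibly to $F$.

Put $g_z(u)=\frac12(g(u+z)+g(u-z))$ and $G_z=\prod_jg_{z_j}$. Then $f=\int G_z\,\rho(dz)$, and $\mathbb Eh(\xi+z)=\int hG_z$ for even $h$. The function $z\mapsto\log g_z(u)$ is even and has Hessian $\tilde O(1)$. Therefore
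$$|\nabla_z\log g_z|\lesssim|z|,\qquad|\log(g_z/g)|\lesssim|z|^2,\qquad|g_z-g|\lesssim|z|^2(g_z+g).\tag{10}$$
Below, $\partial_t$ is the derivative with respect to $z$ in the direction $t$.

**Lemma 4.5 (Even Functions).** *Let $z\in\mathbb T^n$ and $w=\xi+z$.*

1. *$\int G_z^2/G\le\exp\tilde O(\sum_j|z_j|^4)$ and $\int f^2/G\le e^{\tilde O(K)}$.*
2. *If $h$ is even and bounded and $\max_i|t_i|\le k^{-1/2}$, then*
$$|\partial_t\mathbb Eh(w)|\lesssim|z|k^{-1/2}\,\mathbb E|h(w)|+k^{-5}\|h\|_\infty.$$
3. *Changing one block of its argument changes $\psi$ by $\tilde O(\eta^2)$. W.h.p.,*
$$|\psi(w)-\mathbb E\psi(w)|\lesssim\eta^2\sqrt k,\qquad|\psi(w)|\lesssim K+\eta^2|z|^2.$$

**Proof:** (1) In one block, $\int g_z^2/g=1+\int(g_z-g)^2/g$. If the middle bound in (10) is at most $1$, this is $1+\tilde O(|z|^4)$. Otherwise $|z|\gtrsim1$, and the bound $g_z/g\le e^{\tilde O(1)}$ suffices. Multiply over blocks, and use convexity for $f$.

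(2) The derivative is $\int hG_z\sum_jt_j\cdot\nabla_{z_j}\log g_{z_j}$. Under $G_z$ the summands are independent and centered, and the $j$-th is $\tilde O(|z_j|/\sqrt k)$. Apply Hoeffding's inequality.

(3) The first claim follows from (10), and McDiarmid's inequality then gives the concentration. Jensen's inequality gives
$$0\ge\mathbb E\psi(\xi)\ge\int\mathbb E\log(G_{z'}/G)(\xi)\,\rho(dz')\ge-\tilde O(n\eta^4).$$
Replacing $g$ by $g_{z_j}$ in block $j$ changes the mean of $\psi$ by $\tilde O(\eta^2|z_j|^2)$. Finally, $\eta^2\sqrt k\le K$. $\Box$

The next lemma shows that the wrong codewords act as a nearly constant background, at the level
$$I_0=N\int\chi_{-U}f.$$
Lemma 4.3(1) and the definition of $Z$ give
$$\tfrac12k^{-1/3}\le I_0/N\le1,\qquad N\int(\chi_U-\chi_{-U})f\lesssim I_0/L.\tag{11}$$

**Lemma 4.6 (Competing Codewords).** *Let $w=\xi+z$.*

1. *For every $z$, w.h.p. $\log q(w)\ge\tau-4K$.*
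2. *If $|z|\le k^{0.45}$, then w.h.p. $f(w)\le q(w)\le f(w)+e^dN$, and $S(w+a)\le\tau+U$ for all $a\in\mathcal C\setminus0$.*
3. *If $\operatorname{dist}(z,\mathcal C)\ge k^{0.45}$, then $F(z)\le S_0-k^{0.6}/2$.*
4. *If $|z|\le2R$, $\sum_j|z_j|^4\lesssim K$ and $p(z)\lesssim p_*$, then $H=\log\big(q/(f+I_0)\big)$ satisfies $\mathbb E|H(w)|\lesssim p_*/L$.*

**Proof:** For $u\in\{U,10R^2\}$, let $B_u$ be the set where
$$|\mathcal P(\chi_{-u}f)-\langle\chi_{-u}f\rangle|>e^{-u/4}.$$
It is even and $\mathcal C$-invariant. By (7) and Lemma 4.5(1), $|B_u|\le e^{-u/3}$. Also, for every $z$, the point $w$ avoids the exceptional set of Lemma 4.3(2) w.h.p., because that set is $\mathbb A^n$-invariant and $\|\langle G\rangle\|_2^2\le2$.

(1) W.h.p. $S(\xi)\le\tau+R^2$. Applying (8) to $h=\chi_{R^2}G$ and $B=B_{10R^2}-z$ shows that $w\notin B_{10R^2}$ w.h.p. Then $q(w)/N\ge e^{-3K}-e^{-5R^2/2}\ge e^{-4K}$.

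(2) By (6), both $\sum_{a\in\mathcal C\setminus0}f(w+a)$ and $\sum_{a\in\mathcal C\setminus0}G(w+a)$ have mean at most $3N$. Apply Markov's inequality.

(3) Put $q_0=N\mathcal PG$. The bound in the proof of part 2 gives $\mathbb E\log q_0(\xi)\le S_0+1$, since $G(\xi)\ge Ne^{R^2/4}$ w.h.p. The difference $\mathbb E\log q_0(\xi)-F(z)$ is the relative entropy of $q_0/N$ with respect to $q(\cdot+z)/N$.

Consider the set of $x$ with $\max_{a\in\mathcal C}S(x+a)\ge\tau+R^2/4$. It has probability $1-o(1)$ under the first density. By Lemma 4.4(2), it has probability at most $e^{-k^{0.6}}$ under the second. By data processing, the relative entropy is at least $(1-o(1))k^{0.6}$.

(4) Let $\Omega=\{S(w)\le\tau+U/10\}$, so that $\Pr(\Omega)\lesssim p_*$. Outside $\Omega$, w.h.p. $f(w)\ge Ne^{U/20}$, and then $H(w)$ is negligible by part 2.

Apply (8) to $h=\chi_{U/10}G_z$ and the even set $B_U$. With Lemma 4.5(1), this shows that $\Omega\cap\{w\in B_U\}$ has negligible probability. So on $\Omega$, apart from an event of negligible probability,
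$$N\mathcal P(\chi_{-U}f)(w)=I_0+\tilde O(Nk^{-1/2}).$$
The term $a=0$ in this sum is at most $Ne^{-U/2}$ w.h.p. By part 2 and (11), we then have
$$q(w)=f(w)+I_0\big(1+\tilde O(k^{-1/6})\big)+J,\qquad J=\sum_{a\in\mathcal C\setminus0}\big((\chi_U-\chi_{-U})f\big)(w+a).$$
Thus $|H(w)|\lesssim k^{-1/6}+J/I_0$. Finally, (6), Lemma 4.3(2) and (11) give $\mathbb E[J\mathbf 1_\Omega]\lesssim p_*I_0/L$. In this last step the exceptional set contributes negligibly to the integral in (6), because $\langle G\rangle$ and $\langle f\rangle$ are within negligible $L^2$ distance of $1$. $\Box$

### 4.3 The Attacker's Best Response

Fix $\varepsilon$ and put $t=\varepsilon/\sqrt k$. Against (9), the message $y+z$ costs
$$J_A=k\beta^2-2\beta\sqrt k\,\Pi(z)+M(z),$$
where
$$\Pi(z)=-\partial_tF(z),\qquad M(z)=k+\mathbb E\big(2\Delta\log q+|\nabla\log q|^2\big)(\xi+z).$$
Here $\Pi(z)$ is the mean displacement of the fused value towards the target, and $M(z)$ is its mean square error.

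The attacker maximizes $\Pi-M/(2\beta\sqrt k)$ over the compact torus $\mathbb R^k/\Lambda$. The integrand in $M$ is even and $\tilde O(k)$. Since $\beta\ge k$, the term $M/(2\beta\sqrt k)$ is $\tilde O(k^{-1/2})$. By (10), it changes by $\tilde O(|z_j|^2k^{-1/2})$ when block $j$ is set to zero.

Call a block *large* if $|z_j|>1$.

**Lemma 4.7 (Displacement).** *If $|z|\le2R$ and $z$ has $\tilde O(\sqrt k)$ large blocks, then*
$$\Pi(z)=(1-p(z))\,t\cdot z+\tilde O\big(K/R+Rp(z)/L^2\big).\tag{12}$$

**Proof:** Let $w=\xi+z$, and write $\log q=\max(S,\tau)+\psi+H_1$. By Lemmas 4.5(3) and 4.6(1)–(2), w.h.p. $|H_1(w)|\lesssim K$, and $H_1(w)$ is negligible if $S(w)>\tau+U$. So $\mathbb E|H_1(w)|\lesssim K(p(z)+k^{-1/2})$. Apply Lemma 4.5(2) to $H_1$, and to $\psi$ minus its mean at the given $z$. Both derivatives fall within the error term of (12).

The remaining term is $\mathbb E[-\partial_tS(w)\mathbf 1_{S(w)>\tau}]$. By Lemma 4.2 and Hoeffding's inequality, w.h.p.
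$$-\partial_tS(w)=t\cdot z+\tilde O(1).\tag{13}$$
Lemma 4.3(1) with $u=0$ completes the proof. $\Box$

**Lemma 4.8 (Closure).** *For every even $\rho$ on $Z$ and every $\varepsilon$, each best response to (9) has its offset in $Z$, modulo $\Lambda$.*

**Proof:** Let $z$ be an optimal offset.

*Step 1: $z$ is near a codeword.* Apply (12) to the multiple of $t$ with squared length $R^2-\ell\sqrt{2k}$. Optimality gives
$$\Pi(z)\ge R-\tilde O(\sqrt k/R).\tag{14}$$
Put $x=z-\Pi(z)t$. From $\nabla^2F\succeq-I$ and Lemma 4.6(1),
$$F(x)\ge F(z)+\tfrac12\Pi(z)^2\ge\tau-5K+\tfrac12\Pi(z)^2\ge S_0-\tilde O(\sqrt k).$$
By Lemma 4.6(3), we may translate $z$ by a codeword so that $|x|\le k^{0.45}$. Lemmas 4.2(4), 4.5(3) and 4.6(2), with Hoeffding's inequality for $S$, give
$$F(x)\le\max\big(S_0-|x|^2/40,\ \tau\big)+\tilde O(\sqrt k).$$
Comparing the two bounds, $|x|^2\lesssim\sqrt k$ and $\Pi(z)\le(1+o(1))R$. So $|z|\le(1+o(1))R$, the vector $z$ has $\tilde O(\sqrt k)$ large blocks, and (12) applies to it.

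*Step 2: the failure probability.* Put $p=p(z)$ and $s=\sqrt{2D(z)}$. By (12) and (14), $p=o(1)$ and $t\cdot z=(1+o(1))R$. In particular $s<R$.

Let $b$ be the number of large blocks, and let $z'$ be $z$ with those blocks set to zero. Lemma 4.2 gives
$$|z'|^2+b/40\le s^2+1,\qquad t\cdot z=t\cdot z'+\tilde O(1)\le s+\tilde O(1).$$
Hence $\Pi(z)\le R-Rp/2+\tilde O(K/R)$, and (14) gives $p\lesssim p_*$.

For the reverse bound, take $s_1^2=s^2+\sqrt k/\ell$. Then $p(s_1t)\le3p+1/k$. By optimality and (12),
$$\tilde O(k^{-1/2})\ge\Pi(s_1t)-\Pi(z)\ge\frac{\sqrt k}{3\ell R}-4Rp-\tilde O(K/R).$$
Since $K=\sqrt k/L^2$, we conclude that
$$p_*\lesssim p\lesssim p_*.\tag{15}$$

*Step 3: alignment.* The probabilities $p(st)$ and $p$ differ negligibly. So optimality and (12) give $s-t\cdot z'\lesssim K/R$. Therefore
$$|z'-st|^2+b/40\le2s(s-t\cdot z')+1\lesssim K.$$
Each block has norm $\tilde O(1)$, and $\sum_j|st_j|^4\le K$. It follows that $\sum_j|z_j|^4\lesssim K$, so Lemma 4.6(4) applies to $z$.

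*Step 4: no block exceeds $\eta$.* Suppose that $\delta:=|z_j|^2>\eta^2$. Let $z^0$ and $t^0$ be $z$ and $t$ with block $j$ set to zero. Lemma 4.6(4) also applies to $z^0$.

Write $w=\xi+z=(w',u)$, where $u$ is block $j$, and define
$$\Theta(w')=\int\log q(w',u)\,\big(g_{z_j}(u)-g(u)\big)\,du.$$
This function is even and $\tilde O(\delta)$, and $F(z)-F(z^0)=\mathbb E\Theta(w')$. Evenness gives $\nabla_jF(z^0)=0$ and $|\nabla_jF(z)|\lesssim|z_j|$. Hence
$$\Pi(z^0)-\Pi(z)=\partial_{t^0}\mathbb E\Theta(w')+\tilde O\big(\sqrt{\delta/k}\big).\tag{16}$$

Substitute $\log q=\log(f+I_0)+H$ in $\Theta$. By (10) and Lemma 4.6(4), the part coming from $H$ has expected absolute value $\tilde O(\delta p_*/L)$.

For the other part, put $S'=S(w',0)$, so that $S'=S(w)+\tilde O(1)$. As a function of $u$, $\log f(w',u)$ equals $\log g(u)$ plus a constant, up to $\tilde O(\eta^2)$. There are three cases.

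- If $S'\ge\tau+U$, then w.h.p. $f(w',\cdot)\ge Ne^{U/2}$, and the integral is $-D_1(z_j)+\tilde O(\eta^2\delta)$.
- If $S'\le\tau-U$, then w.h.p. $f(w',\cdot)\le Ne^{-U/2}$, and the integral is $\tilde O(\eta^2\delta)$.
- The remaining case has probability $\tilde O(p_*/L)$, and the integral is always $\tilde O(\delta)$.

Let $\theta$ equal $1$ below $\tau-U$, equal $0$ above $\tau+U$, and be linear in between. Since $\eta^2\le p_*/L$, we have shown that
$$\Theta=D_1(z_j)\big(\theta(S')-1\big)+\Theta_1,\qquad\mathbb E|\Theta_1|\lesssim\delta p_*/L,$$
where $\Theta_1$ is even and $\tilde O(\delta)$. Lemma 4.5(2) gives $|\partial_{t^0}\mathbb E\Theta_1|\lesssim\delta/(RL)$.

By (13), $-\partial_{t^0}S'\ge R/2$ w.h.p. So (15) and Lemma 4.3(1) give
$$\partial_{t^0}\mathbb E\theta(S')=\frac1{2U}\mathbb E\big[-\partial_{t^0}S'\,\mathbf 1_{|S'-\tau|<U}\big]\gtrsim\frac{Rp_*}{UL}=\frac1R.$$
Also $D_1(z_j)\ge\delta/40$, and $\delta>\eta^2$ implies $\sqrt{\delta/k}<\delta/(R\sqrt L)$. For $A$ large, (16) therefore yields $\Pi(z^0)-\Pi(z)\gtrsim\delta/R$. This exceeds the change $\tilde O(\delta/\sqrt k)$ in the other term of the attacker's objective, which contradicts optimality.

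So $\max_j|z_j|\le\eta$. Together with (15), this gives $z\in Z$. $\Box$

### 4.4 Existence and Error of the Equilibrium

**Proof of Theorem 4.1:** We use the Kakutani–Fan–Glicksberg theorem [15]. It states that a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point, provided it has closed graph and nonempty convex values.

Consider families $(\rho_\varepsilon)$ of probability measures on $Z$ that are equivariant under block sign changes. They form a nonempty, convex, weakly compact set. The average $\rho$ of such a family is even, and it determines the rule (9). Map the family to all equivariant families supported on minimizers of $J_A$ over $Z$.

The cost is jointly continuous in $(\rho,z)$. It is also unchanged when the same sign change is applied to $\varepsilon$ and $z$. So the correspondence has closed graph and nonempty convex values, and it has a fixed point. By Lemma 4.8, minimizers over $Z$ are minimizers over all messages. The fixed point, together with (9), is therefore a Nash equilibrium.

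The posterior mean does at least as well as any other rule, so it suffices to bound the error of one rule. Given $w=\bar y-\hat y$, look for a unique $a\in\mathcal C$ with $S(w+a)>\tau+U$. If there is one, output $\hat y$ plus the shortest representative of $w+a$. Otherwise output $\hat y$.

By Lemmas 4.3(1) and 4.6(2), this finds the class of $\xi+z$ in $\mathbb T^n$, except with probability $\tilde O(Lp_*)$. W.h.p. each $\xi_j+z_j$ is its own shortest representative, because $Y<\log2$ in Lemma 4.2(3). The output is then $y+z$, with squared error at most $R^2$. In all cases the squared error is at most $2|\xi|^2+\tilde O(k)$. Hence, for every $\hat y$,
$$J_D\lesssim R^2+kLp_*\lesssim L^3k^{3/4}.\qquad\Box$$

## 5 A Variant: Gaussian Priors

Suppose now that $y\sim N(0,T^2I)$, that the sensor uses the resulting posterior, and that error means $\mathbb E|\phi-y|^2$.

**Corollary 5.1 (Wide Priors).** *Let $k$ be sufficiently large.*

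1. *If $\beta\ge k^{1/3}\sigma$ and $T\ge k^2\sigma$, every Nash equilibrium has error at least $c_1\sigma^2k^{3/4}(\log k)^{-1/4}$.*
2. *If $\beta\ge k\sigma$, the strategies of Theorem 4.1 keep their error bound, and the attacker's strategy remains an exact best response. For fixed $k,\beta,\sigma$, the most the sensor can gain by deviating tends to zero as $T\to\infty$.*

**Proof:** (1) The posterior is still an exponential tilt in $\hat y$, and the bounds (1) now hold directly under the prior. Steps 2–4 of the proof of Theorem 3.1 apply unchanged.

(2) The attacker knows $y$, and the error of (9) is the same for every $y$. So neither depends on the prior. Put $\lambda=T^2/(1+T^2)$. The sensor's least error is that of estimating $\sqrt\lambda\,\xi$ from $\sqrt\lambda\,\xi+z$ modulo $\Lambda$. It equals $\lambda k-\lambda^2\mathcal I_\lambda$, where $\mathcal I_\lambda$ is the Fisher information of the observation's density. That density is positive on a compact torus and smooth jointly with $\lambda$. So the least error is continuous at $\lambda=1$, where it equals the error of (9). $\Box$

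## 6 Conclusion and Future Directions

In the one-message Gaussian game with a flat prior, large $k$ and $\beta\ge k\sigma$, unrestricted fusion lowers the best equilibrium error from $k\sigma^2$ to $k^{3/4}\sigma^2$, and no further, up to logarithmic factors. The sensor needs no power to commit. A message that is biased too strongly cannot be decoded, so disregarding it is already optimal.

Several questions remain. The logarithmic gap is open, as are the optimal error for smaller $\beta$ and the existence of a matching exact equilibrium under a proper prior. The construction uses a random code and a fixed-point theorem, so it provides neither an efficient decoder nor an iteration that reaches the equilibrium. Finally, the lower bound covers a single message, and it would be interesting to know whether a dialogue between the sensor and the computer can beat the exponent $3/4$.

## References

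[1] S. D. Bopardikar, A. Speranzon and C. Langbort. Convergence analysis of iterated best response for a trusted computation game. arXiv:1611.02329, 2016.

[2] V. P. Crawford and J. Sobel. Strategic information transmission. *Econometrica* 50, 1982.

[3] M. Battaglini. Multiple referrals and multidimensional cheap talk. *Econometrica* 70, 2002.

[4] E. Kazıklı, S. Gezici and S. Yüksel. Signaling games in multiple dimensions: geometric properties of equilibrium solutions. arXiv:2108.05240, 2021.

[5] J. Ishida and T. Shimizu. Cheap talk with an informed receiver. *Economic Theory Bulletin* 4, 2016.

[6] I. Arieli, R. Gradwohl and R. Smorodinsky. Informationally robust cheap-talk. arXiv:2302.00281, 2023.

[7] F. Farokhi, A. M. H. Teixeira and C. Langbort. Estimation with strategic sensors. arXiv:1402.4031, 2014.

[8] M. Le Treust and T. Tomala. Strategic communication with side information at the decoder. Preprint, 2019.

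[9] H. Akbari Nodehi, P. Moradi, S. Mohajer and M. A. Maddah-Ali. Game of coding for vector-valued computations. arXiv:2602.04810, 2026.

[10] A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory* 22, 1976.

[11] R. Zamir, S. Shamai and U. Erez. Nested linear/lattice codes for structured multiterminal binning. *IEEE Transactions on Information Theory* 48, 2002.

[12] C. L. Siegel. A mean value theorem in geometry of numbers. *Annals of Mathematics* 46, 1945.

[13] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* 14, 1961.

[14] V. V. Zyablov and M. S. Pinsker. List concatenated decoding. *Problemy Peredachi Informatsii* 17, 1981.

[15] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 1952.
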